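# Sparsity-Constrained Linear Quadratic Regulation of Unstable Plants: The Number of Actuations Required by the Greedy Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** The greedy algorithm is a common way to choose the few times at which a linear quadratic regulator may act. We ask how many times it must choose, on an unstable plant, before its cost comes within a fixed margin of the unconstrained optimum. For constant positive definite weights and almost every plant and initial state, an optimal schedule needs a number independent of the horizon $N$, and we prove a dichotomy for the greedy one. With at least two inputs, or with only real unstable poles, it also needs $O(1)$ actuations. Otherwise it needs between $(3/\pi^2-o(1))\ln N$ and $(\ln N)^{O(1)}$, and any fixed budget leaves a cost of at least $\exp(N^{1-o(1)})$. For almost every single-input instance whose unstable poles are one conjugate pair, the number is $(6/\pi^2+o(1))\ln N$. An example shows that an exceptional initial state can require $\Theta(N)$ actuations.

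## I. Introduction

A controller that acts rarely saves actuator effort and communication. This observation underlies maximum hands-off control [2] and linear quadratic regulation (LQR) with a limited number of control actions [3], [4]. Choosing the times of those actions is a combinatorial problem, so they are often added one by one, each giving the largest available decrease in cost.

Nishida and Okano [1] studied this greedy rule for a given initial state through the submodularity ratio and curvature [5]. Related guarantees appear in [6], and [7] is a recent survey. These guarantees concern the fraction of the optimal *cost reduction* that is attained. On an unstable plant, however, the uncontrolled cost is exponential in the horizon. Removing a fixed fraction of it does not mean that the state has been regulated.

This paper asks how many greedy actuations are needed to regulate the state. We treat constant positive definite weights and almost every plant and initial state. The number is bounded in the horizon unless the plant has a single input and a nonreal unstable pole. In that case it is at least logarithmic and at most polylogarithmic. The reason is that the algorithm waits until the oscillating state is almost parallel to the input direction, which happens very late. It must then work back through earlier near-alignments. When the unstable poles are one conjugate pair, we identify these times and count them using continued fractions.

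Section II states the problem, and Section III collects facts on rotations of the circle. Section IV derives explicit estimates of the cost. Section V contains the main results, Section VI gives an example and a comparison, and Section VII concludes.

**Notation:** The distance from $x$ to the nearest integer is $\|x\|_{\mathbb Z}$, and $*$ denotes conjugate transposition. Constants may depend on the plant, the initial state, the weights and the target cost, but not on the horizon $N$ or the schedule. The symbols $\lesssim$ and $\asymp$ hide such constants, and $c,C,K>0$ may change between occurrences. We write $X\simeq Y$ if $N^{-K}Y\le X\le N^KY$. The symbol $\varepsilon$ denotes a quantity that is uniformly smaller in modulus than every power of $1/N$. We assume that $N$ is large and put $L=\lceil\ln^2N\rceil$.

## II. Problem formulation

Consider the plant
$$x_{k+1}=Ax_k+Bu_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^m .$$
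Fix $Q,R\succ0$. For a schedule $S\subseteq\mathcal T=\{0,\dots,N-1\}$, let
$$J(S)=\min\Big\{\sum_{k=0}^{N}x_k^\top Qx_k+\sum_{k=0}^{N-1}u_k^\top Ru_k:\ u_k=0\text{ for }k\notin S\Big\}.$$
The problem of [1] is to minimize $J(S)$ subject to $|S|\le d$.

We assume that $(A,B)$ is controllable, that the poles are simple and off the unit circle, and that two poles have equal modulus only if they are conjugate. This excludes a Lebesgue null set. Let $\lambda_1,\dots,\lambda_\nu$, with $\nu\ge1$, be the unstable poles, ordered so that $r_i=|\lambda_i|$ is nonincreasing. Set $r_i=1$ for $i>\nu$.

Let $J_\infty$ be the unconstrained infinite-horizon optimal cost, and fix a target $\Gamma>J_\infty$. Follow the optimal regulator until the state is small, and then apply a deadbeat input. This gives a finitely supported input $u^\circ$ of cost $\Gamma^\circ<\Gamma$. Hence an optimal schedule meets the target with $O(1)$ actuations.

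## III. Greedy algorithm and rotations of the circle

**Algorithm 1.** Set $S_0=\emptyset$. Given $S_d$, choose $t\in\mathcal T\setminus S_d$ minimizing $J(S_d\cup\{t\})$, and set $S_{d+1}=S_d\cup\{t\}$. Ties are broken arbitrarily.

Our object of study is
$$d^g(N)=\min\{d:J(S_d)\le\Gamma\}.$$
To describe the selected times, take $\alpha,\beta\in\mathbb R$ and put $\delta_t=t\alpha-\beta$.

**Definition 1.** The *low* and *high extremes* of a finite interval of integers are the times at which the fractional part of $\delta_t$ is smallest and largest. A time $t\ge1$ is a low (high) *record* if it is the low (high) extreme of $[0,t]$. A record is a *turn* if the preceding record is of the other kind. Let $U(T)$ be the number of turns in $[0,T]$.

**Proposition 1.** For almost every $\alpha$, the following hold.

(a) We have $\|h\alpha\|_{\mathbb Z}\gtrsim1/(h\ln^2(h+1))$ for $h\ge1$. Uniformly in $\beta$, the extreme fractional parts on $T$ consecutive times are within $O(T^{-1}\ln^2T)$ of $0$ and $1$. Records $2\le t<t'$ satisfy $t'-t\gtrsim t/\ln^4t$, so $[0,T]$ contains $O(\ln^5T)$ records.

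(b) For almost every $\beta$, we have $\|\delta_t\|_{\mathbb Z}\gtrsim1/((t+1)\ln^2(t+2))$. For large $T$, both extremes of $[0,T]$ are $\gtrsim T/\ln^4T$, and
$$U(T)=\Big(\frac6{\pi^2}+o(1)\Big)\ln T. \tag{1}$$

**Remark 1.** Records are the one-sided best inhomogeneous approximations studied through Ostrowski numeration; see [8] and the limit laws in [9]. Proposition 1 uses only classical tools, and we claim no novelty for it.

*Proof.* The two lower bounds on $\|\cdot\|_{\mathbb Z}$ follow from the Borel–Cantelli lemma. In this proof, let $a_j$ and $q_j$ be the partial quotients and convergent denominators of $\alpha$, and put $\eta_j=\|q_j\alpha\|_{\mathbb Z}<1/q_{j+1}$. Then $q_{j+1}\lesssim q_j\ln^2q_j$. Any $q_j$ consecutive points $t\alpha$ are $O(1/q_j)$-dense modulo one, which bounds the extreme fractional parts. Combining this with the two lower bounds gives the spacing of records and the location of extremes.

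For (1), insert $0,\alpha,2\alpha,\dots$ into $\mathbb R/\mathbb Z$ in order. By the three-gap theorem [10], for $q_j\le T<q_{j+1}$, the neighbors of the new point $T\alpha$ have indices
$$T-q_j\quad\text{and}\quad T-q_{j-1}-\lfloor (T-q_{j-1})/q_j\rfloor q_j.$$
Thus, on the block $q_j+q_{j-1}\le T<q_{j+1}+q_j$, the more recent neighbor has index $T-q_j$. The time $T$ is a turn exactly when $\beta$ lies between $T\alpha$ and this neighbor.

The block gives $a_{j+1}q_j$ disjoint arcs of length $\eta_j$, which join into at most $q_j$ arcs. Let $X_j(\beta)$ be the indicator of their union. It counts the turns in the block and has variation at most $2q_j$.

The Denjoy–Koksma inequality [11] states that a sum of a function over $q_j$ consecutive orbit points differs from $q_j$ times its integral by at most its variation. Apply it to $X_i$ and integrate over an arc of length $\eta_j$. For $i<j$ and uniform $\beta$, this gives
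$$|\operatorname{Cov}(X_i,X_j)|\le2q_ia_{j+1}\eta_j\le 2q_i/q_j .$$
Since $q_{j+2}\ge2q_j$, the variance of $\sum_{j\le H}X_j$ is $O(H)$. Chebyshev's inequality along the squares and Borel–Cantelli yield, almost surely,
$$\sum_{j\le H}X_j=\sum_{j\le H}a_{j+1}q_j\eta_j+o(H).$$

Put $x_j=[0;a_{j+1},a_{j+2},\dots]$ and $y_j=q_{j-1}/q_j$, so that $q_j\eta_j=x_j/(1+x_jy_j)$. For almost every $\alpha$, the pairs $(x_j,y_j)$ are equidistributed on $[0,1]^2$ with density $1/((1+xy)^2\ln2)$, and $j^{-1}\ln q_j\to\pi^2/(12\ln2)$. These are theorems of Jager and Lévy; see [12]. The mean number of turns per block therefore tends to
$$\frac1{\ln2}\iint\frac{x\lfloor1/x\rfloor}{(1+xy)^3}\,dy\,dx
=\frac1{2\ln2}\sum_{a\ge1}\int_0^{1/a}\Big(1-\frac1{(1+x)^2}\Big)dx=\frac1{2\ln2}.$$
Dividing by Lévy's constant proves (1). ∎

## IV. Explicit estimates of the optimal cost

Use $+$ and $-$ for the unstable and stable components, and write the unstable one in an eigenbasis $e_1,\dots,e_\nu$. Put
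$$\xi=x_0^+,\qquad v_t=A_+^{-t-1}B_+,\qquad V_F=[v_t]_{t\in F}.$$
Let $s_1<s_2<\cdots$ list the set $S\cup\{N,N+1,\dots\}$, let $s_0=0$, and define
$$W=W(S)=\sum_{l\ge1}v_{s_l}v_{s_l}^* .$$

As in [1], we view $J$ as a least squares cost. Give state–input trajectories the norm whose square is the cost. Let $\Psi x$ be the free response from $x$, let $b=\Psi x_0$, and let $a_tu$ be the response from rest to the input $u$ at time $t$. A bar denotes orthogonal projection away from the ranges of $a_t$, $t\in S$. A tilde denotes projection away from these ranges and $b$. Then $J(S)=\|\bar b\|^2$. For $m=1$ and $t\notin S$,
$$J(S)/J(S\cup\{t\})=\|\bar a_t\|^2/\|\tilde a_t\|^2 . \tag{2}$$

The trajectory $g_t=a_t-\Psi v_t$ has state $-A_+^{k-t-1}B_+$ for $k\le t$ and $A_-^{k-t-1}B_-$ for $k>t$. It decays exponentially on both sides of $t$. Hence
$$a_t=\Psi v_t+O(1),\qquad b=\Psi\xi+O(1). \tag{3}$$

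**Proposition 2.** For all $x\in\mathbb C^n$,
$$\|\bar\Psi x\|^2\asymp\|x\|^2+(x^+)^*W^{-1}x^+ .$$
In particular, $J(S)\asymp\xi^*W^{-1}\xi$ if $\xi\ne0$.

*Proof.* Solve the stable part forward and the unstable part backward. This shows that the cost of a trajectory from $x$ is $\asymp\|x\|^2+\|u\|^2+\|x_N^+\|^2$. By controllability, $\|x_N^+\|^2$ is comparable to the least energy of additional inputs at times $t\ge N$ for which $x^++\sum_tv_tu_t=0$. The least total energy under this constraint is $(x^+)^*W^{-1}x^+$. ∎

We next specify the generic properties that we use. Let $\phi_h$ be unit row vectors determined by $(A,B)$, and let $w_h>0$ be summable. By Borel–Cantelli, for almost every $x_0$,
$$|\phi_h\xi|\gtrsim w_h\quad\text{for all }h. \tag{4}$$
We apply this to countably many sequences, none depending on $Q$, $R$ or $N$.

For $m=1$, scale the eigenbasis so that $v_t=(\lambda_i^{-t})_i$.

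**Lemma 1.** For almost every $(A,B,x_0)$, every square submatrix of $[v_0,v_1,\dots]$ is nonsingular. If $m=1$, the minor $\Delta$ with rows $i_1<\dots<i_h$ and times $t_1<\dots<t_h$ satisfies
$$(1+t_h-t_1)^{-K}\omega\lesssim|\Delta|\lesssim\omega,\qquad \omega=\prod_lr_{i_l}^{-t_l}. \tag{5}$$
The same bounds hold with $\xi$ as first column, assigned the time $t_1=0\le t_2$.

*Proof.* Each minor is a polynomial in the $\lambda_i^{-1}$ and the entries of $B_+$. It is nonzero, since assigning one input to each row reduces it to a product of generalized Vandermonde determinants. Passing to real and imaginary parts of conjugate variables is an invertible linear substitution. This proves the first claim.

The upper bound in (5) is the rearrangement inequality. For the lower bound, factor the rows so that $t_1=0$, and put $D=1+t_h$ and $H=h!$. Parametrize the poles by a vector $y$ of logarithmic moduli and arguments, in a compact box on which their order is fixed. Then $\Delta$ is a sum of $H$ terms $\pm e^{\kappa\cdot y}$. The vectors $\kappa$ are distinct and have Gaussian integer entries of size $O(D)$. The largest term has modulus $\omega$.

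Choose a real unit direction along which the $H$ exponents are separated by a constant. Such a direction exists because only boundedly many thin bands of the sphere must be avoided. By Vandermonde inversion, at each point some derivative of order less than $H$ in that direction has modulus $\gtrsim D^{-H}\omega$. Derivatives of order at most $H$ are $O(D^H\omega)$. Thus the real or imaginary part of the large derivative remains $\gtrsim D^{-H}\omega$ in modulus on a segment of length $cD^{-2H}$, on which $\omega$ varies by a bounded factor.

We use the following sublevel estimate [13]. If a real function satisfies $|f^{(l)}|\ge\mu$ on an interval, with $l\ge1$, then $\{|f|\le w\}$ has measure at most $C_l(w/\mu)^{1/l}$ there. Sum this over the segments and apply Fubini's theorem. For large $K$, the set $\{|\Delta|\le D^{-K}\omega\}$ has measure $O(D^{-\nu-2})$. There are $O(D^\nu)$ minors for each $D$, so Borel–Cantelli gives (5).

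Finally, a minor containing $\xi$ is linear in $\xi$, and (5) bounds its coefficient at $\xi_{i_1}$ from below. Apply (4). ∎

In the rest of this section, $m=1$ and the instance is generic. Put $\gamma_l=\ln(r_l/r_{l+1})\ge0$. For $l\le\nu$, this vanishes exactly when $\lambda_l,\lambda_{l+1}$ are conjugate.

**Proposition 3.** For every $S$,
$$\sqrt{J(S)}\simeq\exp\sum_{l=1}^\nu\gamma_ls_l. \tag{6}$$
Moreover, for every $t$ and $i\le\nu$,
$$r_i^{-t}\|\bar\Psi e_i\|\simeq\exp\sum_{l=i}^\nu\gamma_l(s_l-t),\qquad
r_i^{-t}\|\tilde\Psi e_i\|\simeq\exp\sum_{l=i}^\nu\gamma_l(s_{l-1}-t), \tag{7}$$
where the second estimate assumes $\nu\ge2$.

*Proof.* Let $I=\{s_1,\dots,s_\nu\}$. The Cauchy–Binet formula and (5) give
$$\det W\lesssim\prod_{l\le\nu} r_l^{-2s_l}\le N^K|\det V_I|^2.$$
Since $V_IV_I^*\preceq W$, it follows that $W\preceq N^KV_IV_I^*$. Hence $\|\bar\Psi x\|\simeq\|V_I^{-1}x\|$ on the unstable subspace. Cramer's rule and (5) now give (6) and the first estimate in (7) for $t=0$.

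For the second estimate, note that $\|e_i+wx_0\|^2\asymp1+|w|^2$. Minimizing over $w$ in Proposition 2 gives $\|\tilde\Psi e_i\|^2\asymp e_i^*(W+\xi\xi^*)^{-1}e_i$. Repeat the argument with the columns $\xi,v_{s_1},\dots,v_{s_{\nu-1}}$. General $t$ follows from $\sum_{l\ge i}\gamma_l=\ln r_i$. ∎

Estimate (6) does not distinguish between values of $s_{j+1}$ when $\gamma_{j+1}=0$, so a finer formula is needed. For such a $j$, write
$$\lambda_{j+1}=\rho e^{-\mathrm i\pi\alpha},\qquad F=\{s_1,\dots,s_j\},\qquad G=s_{j+1}-s_j .$$
Let $\Pi$ project along the range of $V_F$ onto the span of $e_{j+1},\dots,e_\nu$. Define $z=(\Pi\xi)_{j+1}=|z|e^{\mathrm i\pi\beta}$. This number depends on $S$ only through $F$. Put $\iota(w)=we_{j+1}+w^*e_{j+2}$ and
$$p=\bar\Psi\iota(e^{\mathrm i\pi\beta}),\qquad q=\bar\Psi\iota(\mathrm ie^{\mathrm i\pi\beta}),\qquad \chi_t=\cot\pi\delta_t,$$
$$M=\|\bar\Psi e_{j+1}\|,\qquad \tilde M=\|\tilde\Psi e_{j+1}\|,\qquad\sigma=\|p\|/M .$$
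Then $\|p\|^2+\|q\|^2=4M^2$, and likewise with tildes.

**Proposition 4.** Suppose that $\gamma_{j+1}=0$ and $G\ge L^2$. Then
$$\sqrt{J(S)}=(1+\varepsilon)|z|\sigma M,\qquad\sigma\simeq1,\qquad\|\tilde p\|\le\varepsilon\tilde M. \tag{8}$$
For $t$ in the window $[s_j+L,s_{j+1}-L]$, we have $|\chi_t|\le N^K$ and
$$\sqrt{\frac{J(S)}{J(S\cup\{t\})}}=\frac{\|\chi_tp+q\|+\varepsilon M}{2\tilde M}. \tag{9}$$
If the greedy choice lies in this window, it is one of the two extremes of the window.

*Proof.* Write $\xi=V_Fw+\sum_{i>j}y_ie_i$ and $Z=\rho^{s_j}\exp\sum_{l\le j}\gamma_ls_l$. Cramer's rule gives $\|w\|\le N^KZ$ and $|y_i|\simeq Zr_i^{-s_j}$. By (3),
$$\bar b=\sum_{i>j}y_i\bar\Psi e_i+O(N^KZ).$$
Apply (7) with $t=s_j$, regarding the remainder as a term with $i=\nu+1$. Relative to $|z|M$, each term with $i>j+2$ is at most $N^Ke^{-\gamma_{j+2}G}$. The same holds with tildes, and $\tilde b=0$. Since (6) gives $\sqrt{J(S)}\simeq|z|M$, we obtain (8).

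Next expand $\bar a_t=\sum_i\lambda_i^{-t}\bar\Psi e_i+O(1)$. By (7), for $t$ in the window, the terms with $i\le j$ have relative size at most $N^Ke^{-\gamma_jL}$. Those with $i>j+2$, and the remainder, have relative size at most $N^Ke^{-\gamma_{j+2}L}$. The same holds with tildes. Therefore
$$\rho^t\|\bar a_t\|=\|p\cos\pi\delta_t+q\sin\pi\delta_t\|+\varepsilon M,\qquad
\rho^t\|\tilde a_t\|=2\tilde M(|\sin\pi\delta_t|+\varepsilon).$$
By (2), (6) and (7), their ratio is $\simeq M/\tilde M$. As $\sigma\simeq1$, this forces $|\sin\pi\delta_t|\ge N^{-K}$. Division gives (9).

Finally, for $\chi_-<\chi<\chi_+$,
$$\max_\pm\|\chi_\pm p+q\|^2-\|\chi p+q\|^2\ge\sigma^2M^2(\chi_+-\chi)(\chi-\chi_-). \tag{10}$$
The values $\chi_t$ are $N^{-2}$-separated by Proposition 1(a). The margin in (10) therefore exceeds the error in (9), so only the largest or smallest $\chi_t$ can be chosen. ∎

## V. Number of actuations required by the greedy algorithm

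We can now state the main result. Its null set does not depend on $Q,R\succ0$, on $\Gamma>J_\infty$, or on how ties are broken.

**Theorem 1.** For almost every $(A,B,x_0)$ with $\nu\ge1$ unstable poles, the following hold as $N\to\infty$.

(a) If $m\ge2$ or all unstable poles are real, then $d^g(N)=O(1)$. The greedy cost is already bounded at $d=\lceil\nu/m\rceil$, and no smaller budget admits bounded cost.

(b) If $m=1$ and some unstable pole is nonreal, then
$$\Big(\frac3{\pi^2}-o(1)\Big)\ln N\le d^g(N)\le(\ln N)^K .$$
Moreover, for fixed $\eta\in(0,1)$ and $d\le\eta\,(3/\pi^2)\ln N$,
$$J(S_d)\ge\exp\big(N^{1-\eta-o(1)}\big). \tag{11}$$

The proof rests on five lemmas, all for generic instances. We write $S'$ for the result of a greedy step from $S$. The first lemma is the usual progress argument for forward selection; compare [14].

**Lemma 2.** If $J(S)>\Gamma$, then $J(S)-J(S')\gtrsim J(S)^2/\|W(S)^{-1}\|$.

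*Proof.* The trajectory $y=b+\sum_ta_tu_t^\circ$ satisfies $\langle\bar b,y\rangle\le J(S)\sqrt{\Gamma^\circ/\Gamma}$, whereas $\langle\bar b,b\rangle=J(S)$. Hence one of its finitely many input terms has $|\langle\bar b,a_tu_t^\circ\rangle|\gtrsim J(S)$. By (3) and Proposition 2, $\|\bar a_tu_t^\circ\|^2\lesssim\|W^{-1}\|$. Projecting $\bar b$ onto this vector gives the claim. ∎

**Lemma 3.** Suppose that the first $j$ greedy times are $O(1)$, that $h=jm<\nu$, and that $r_{h+1}>r_{h+m+1}$. Then the next greedy time is $O(1)$.

*Proof.* The set $F=S_j$ ranges over a finite family. Adding the smallest unused time allows bounded, possibly complex, inputs to cancel the first $\min(h+m,\nu)$ coordinates of $\xi$. By Proposition 2, $J(S_{j+1})\lesssim r_{h+m+1}^{2N}$.

For each $t\notin F$, we construct a unit row vector $\phi$, independent of $N$, with
$$\phi W(F\cup\{t\})\phi^*\lesssim r_{h+1}^{-2t}\,r_{h+m+1}^{-2(N-t)}.$$
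If $h+m\ge\nu$, take $\phi$ supported on the first $h+1$ coordinates with $\phi V_F=0$. Otherwise, take it supported on the first $h+m+1$ coordinates with $\phi V_F=0$ and $\phi v_t=0$. Rows $h+2,\dots,h+m+1$ of $v_0$ are independent, so the last equation gives $|\phi_i\lambda_i^{-t}|\lesssim r_{h+1}^{-t}$ for all $i$. Summing over the times from $N$ onward gives the bound.

By (4), $|\phi\xi|\gtrsim(1+t)^{-2}$. Since $\xi^*W^{-1}\xi\ge|\phi\xi|^2/(\phi W\phi^*)$,
$$J(F\cup\{t\})\gtrsim(1+t)^{-4}(r_{h+1}/r_{h+m+1})^{2t}\,r_{h+m+1}^{2N}.$$
Only bounded $t$ can therefore be chosen. ∎

The remaining lemmas assume $m=1$. Let $\lambda_{j_0+1}$ be the first nonreal unstable pole.

**Lemma 4.** Fix $\zeta>0$ and a set $F$ of $j_0$ times. Suppose that $\{s_1,\dots,s_{j_0}\}=F$ and $\tau=s_{j_0+1}\ge N^\zeta$. Then the greedy choice either exceeds $\tau-L$ or is an extreme of $[0,\tau-L]$. The first $j_0$ times remain $F$, and $U(s'_{j_0+1})\ge U(\tau)-2$.

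*Proof.* For fixed $F$, the real-linear map $\xi\mapsto z$ is onto $\mathbb C$, so Proposition 1(b) applies for almost every $x_0$. The extremes of $[0,\tau-L]$ thus lie in the window of Proposition 4. Their cotangents have opposite signs and moduli at least $\tau^{2/3}$.

It remains to exclude $t<s_{j_0}+L$, $t\notin F$. Put $z_t=(\Pi v_t)_{j_0+1}$. This is nonzero by Lemma 1 and asymptotic to $\lambda_{j_0+1}^{-t}$, so $|z_t|\asymp\rho^{-t}\ge e^{-CL}$. We have
$$\bar a_t=\bar\Psi\iota(z_t)+\sum_{i>j_0+2}O(1)\bar\Psi e_i+O(1).$$
By (7), the last two terms have relative size $N^Ke^{CL-c\tau}$, also with tildes. Borel–Cantelli gives $|\sin(\arg z_t-\pi\beta)|\gtrsim(1+t)^{-2}$ for almost every $\beta$. Hence (9) holds with $\chi_t$ replaced by a number of size $O(L^2)$. By (10), this time loses to an extreme.

There is at most one turn after an extreme of $[0,\tau-L]$ within that interval. There is at most one record in $(\tau-L,\tau]$. This proves the last claim. ∎

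**Lemma 5.** If $J(S)>\Gamma$, the greedy choice is less than $s_\nu+2L$.

*Proof.* Propositions 2 and 3 give $\|W^{-1}\|\le N^KJ(S)$. By Lemma 2, the greedy step decreases the cost by a fraction at least $N^{-K}$. It suffices to show that adding $t\ge T_1=s_\nu+2L$ decreases it only by a fraction $\varepsilon$.

Take the optimal trajectory for $S\cup\{t\}$, with total cost $J'$ and stage costs $\ell_k$. Choose $\theta<1$ such that $\|A_+^{-h}\|+\|A_-^h\|\lesssim\theta^h$. Put
$$E_T=\sum_{k\le T}\theta^{T-k}\ell_k,\qquad Z_T=E_T+\sum_{k>T}\ell_k .$$

For $s_\nu+L\le T\le T_1$, delete the inputs from time $T$ onward. On $I=\{s_1,\dots,s_\nu\}$, add the correction $-V_I^{-1}A_+^{-T}x_T^+$. Since $\|V_I^{-1}e_i\|\le N^Kr_i^{s_\nu}$, its norm is at most $\varepsilon\sqrt{J'}$. By (3), up to a trajectory of norm $\varepsilon\sqrt{J'}$, the new states are
$$x_k-A_+^{k-T}x_T^+\quad(k<T),\qquad A_-^{k-T}x_T^-\quad(k\ge T).$$
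The new input is supported in $S$. Expanding its cost gives
$$J'\le J(S)\le J'-\sum_{k\ge T}\ell_k+CE_T+\varepsilon J'. \tag{12}$$
Thus $Z_T\le(C+1)E_T+\varepsilon J'$, and
$$Z_{T+1}=Z_T-(1-\theta)E_T\le(1-c)Z_T+\varepsilon J'.$$
After $L$ iterations, $E_{T_1}\le Z_{T_1}\le\varepsilon J'$. Then (12) gives $J(S)\le(1+\varepsilon)J'$. ∎

For given $j$, the *shape* of $S$ is the tuple $(s_l-s_{j+1})_{j<l\le\nu}$.

**Lemma 6.** Suppose that $\gamma_{j+1}=0$ and $G\ge L^2$.

(a) If $S'$ has the same first $j$ times as $S$ and $G'\ge L^2$, then $\sigma\sigma'\lesssim G^{-2/3}$.

(b) There is a constant $K_0$ such that, whenever $s_\nu-s_{j+1}\le\nu L$,
$$\sigma\ge L^{-K_0}\|\alpha s_{j+1}-\beta-\vartheta\|_{\mathbb Z},$$
where $\vartheta$ depends only on the plant and the shape.

*Proof.* (a) The extreme cotangents in the window have opposite signs and moduli at least $G^{2/3}$. For one of them, $\|\chi p+q\|\ge G^{2/3}\|p\|$. By (8), (9) and greediness,
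$$\frac{\sigma M}{\sigma'M'}\gtrsim\frac{G^{2/3}\sigma M}{\tilde M}.$$
It remains to prove $M'\gtrsim\sigma\tilde M$.

Let $p_0,q_0$ be the components of $p,q$ along $\bar b$. By (8), the area spanned by $p,q$ is at least
$$|p_0|\|\tilde q\|-|q_0|\|\tilde p\|\gtrsim\sigma M\tilde M .$$
The map $w\mapsto\bar\Psi\iota(w)$ has norm at most $2M$, so its least singular value is $\gtrsim\sigma\tilde M$. The greedy step projects away one direction, and the image of some unit $w$ is orthogonal to that direction. Hence $2M'$ is at least this singular value.

(b) Put $\tau=s_{j+1}$. For $h\le j$, Cramer's rule gives $e_h=V_Fw+\sum_{i>j}y_ie_i$ with $\|w\|\le N^Kr_h^{s_j}$ and $|y_i|\le N^K(r_h/r_i)^{s_j}$. Consequently, for $t\ge\tau$, we have $v_t=V_Fw_t+\Pi v_t$, where
$$\|w_t\|+\max_{i>j}|\lambda_i^t(\Pi v_t)_i-1|\le N^Ke^{-c(t-s_j)}.$$
When $x=\Pi x$, the constraint $\sum_tv_tu_t=x$ is equivalent to
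$$\sum_{t\notin F}\Pi v_tu_t=x,\qquad u_F=-\sum_{t\notin F}w_tu_t.$$
Thus $\|\bar\Psi x\|^2\asymp x^*W_1^{-1}x$, where $W_1=\sum_{l>j}(\Pi v_{s_l})(\Pi v_{s_l})^*$ acts on the last $\nu-j$ coordinates.

Let $D=\operatorname{diag}(\lambda_i^\tau)_{i>j}$. Let $W_2$ be the Gramian of the columns $(\lambda_i^{\tau-s_l})_{i>j}$, $l>j$, and let $Y$ consist of the first $\nu-j$ of them. The matrix $Y$ depends only on the shape. We have $DW_1D^*=W_2+O(N^Ke^{-cG})$. The determinant argument of Proposition 3, now with times spanning at most $\nu L$, gives
$$e^{-CL}I_{\nu-j}\preceq YY^*\preceq W_2\preceq L^KYY^* .$$
As $G\ge L^2$, the perturbation can be absorbed. Hence $\|\bar\Psi\iota(w)\|$ is within a factor $L^K$ of $\|Y^{-1}\iota(\lambda_{j+1}^\tau w)\|$.

A linear map on the plane stretches a unit vector by at least its norm times the absolute cosine of the angle to its top right singular vector. Apply this to $w\mapsto Y^{-1}\iota(w)$ and the vector $e^{-\mathrm i\pi(\alpha\tau-\beta)}$. ∎

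*Proof of Theorem 1.* (a) At most two poles share a modulus. Under either hypothesis, Lemma 3 therefore applies to each of the first $\lceil\nu/m\rceil$ steps. The resulting schedule belongs to a finite family, and its matrix $V_S$ has full row rank. From then on, $\|W^{-1}\|$ and $J$ are bounded. By Lemma 2, $O(1)$ further steps reach $\Gamma$.

If $m|S|<\nu$, choose a unit $\phi$ with $\phi V_S=0$. By (4), $|\phi\xi|\ge N^{-K}$ for all such $S$. Hence $J(S)\ge N^{-K}r_\nu^{2N}$.

(b) We begin with the lower bound. By Lemma 3, $F=S_{j_0}$ ranges over a finite family. At that stage $\tau=s_{j_0+1}=N$. Take $0<\zeta<1-\eta$. As long as Lemma 4 applies and $d\le\eta(3/\pi^2)\ln N$,
$$U(\tau)\ge U(N)-2d\ge(1-\eta-o(1))\frac6{\pi^2}\ln N .$$
By (1), $\tau\ge N^{1-\eta-o(1)}$, so Lemma 4 continues to apply. Since $\gamma_\nu>0$, (6) gives (11). Letting $\eta\uparrow1$ proves the lower bound on $d^g$.

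For the upper bound, note that every $s_l$ is nonincreasing during the algorithm. By Lemma 5, while $J>\Gamma$, the tuple $(s_1,\dots,s_\nu)$ stays fixed for at most $2L$ steps. It therefore suffices to prove the following for each $0\le j<\nu$: while $s_1,\dots,s_j$ stay fixed, $s_{j+1}$ takes at most $L^K$ values.

Suppose first that $\gamma_{j+1}>0$. Any added time gives $s_l'\ge s_{l-1}$ for all $l$, and the smallest unused time gives $s_l'\le s_{l-1}+1$. By (6), the greedy choice thus satisfies
$$\sum_l\gamma_l(s_l'-s_{l-1})=O(\ln N).$$
After one step, $s_{j+1}\le s_j+O(\ln N)$, as required.

Suppose next that $\gamma_{j+1}=0$. Fix $K_1>3(K_0+2\nu+2)$. At most $L^{K_1}+1$ values have $G\le L^{K_1}$, so we count only the steps that lower $s_{j+1}$ and leave $G>L^{K_1}$. Call such a step *long* if it lowers $s_{j+1}$ by at least $L$, and *short* otherwise. By Proposition 4, long steps select distinct records of the fixed sequence $(\delta_t)_{t\ge s_j+L}$, or its first term. There are $O(\ln^5N)$ of them.

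Put $H=(\nu L)^\nu$, and suppose that $\nu+2H+2$ short steps occur with no long step between them. After the first $\nu$, we have $s_\nu-s_{j+1}\le\nu L$, so at most $H$ shapes are possible. Apply Lemma 6(a) to every second remaining short step. This yields $H+1$ schedules with distinct $s_{j+1}$ and with $\sigma\lesssim L^{-K_1/3}$. Two of them have the same shape. Their values of $s_{j+1}$ differ by some $h$ with $1\le h\lesssim L^{\nu+1}$. Proposition 1(a) and Lemma 6(b) give
$$L^{-2\nu-2}\lesssim\|h\alpha\|_{\mathbb Z}\lesssim L^{K_0-K_1/3},$$
a contradiction. The total number of long and short steps is therefore at most $L^K$. ∎

For one unstable oscillation, the count can be determined up to an additive constant.

**Theorem 2.** Consider single-input plants whose unstable poles are one conjugate pair $\rho e^{\mp\mathrm i\pi\alpha}$, with any number of stable poles. Let $\pi\beta=\arg\xi_1$. For almost every such $(A,B,x_0)$, all $Q,R\succ0$ and all $\Gamma>J_\infty$,
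$$d^g(N)=U(N)+O(1)=\Big(\frac6{\pi^2}+o(1)\Big)\ln N .$$

The proof uses the following description of a single step.

**Lemma 7.** In the setting of Theorem 2, there is a constant $\tau_0$ such that the following hold whenever $\tau=\min S\ge\tau_0$.

(a) If $\|\delta_\tau\|_{\mathbb Z}\le\tau^{-1/2}$ and $\rho^{s_2-\tau}\ge\tau^{1/2}$, the greedy choice is less than $\tau-\ln^3\tau$.

(b) If $\tau$ is a record and $s_2-\tau\ge\ln^2\tau$, the greedy choice is the last earlier record of the other kind.

*Proof.* The hypotheses of (b) imply those of (a). Scale $x_0$ so that $|z|=1$. Let $\varepsilon_\tau$ denote a quantity smaller than every power of $1/\tau$. Let $\kappa>0$ be the norm of $g_t$ extended to all integer times. Then $\|g_t\|\le\kappa$. For $h\le\min(\tau,N-\tau)$, the part of $g_\tau$ up to time $\tau+h$ has norm $\kappa-O(e^{-ch})$.

Let $\tau<T\le s_2$. Before time $T$, a trajectory with schedule $S\cup\{t\}$ agrees with
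$$\Psi\iota(y)+u_\tau g_\tau+u_tg_t+O(1),\qquad y=z+u_\tau\lambda_1^{-\tau}+u_t\lambda_1^{-t}, \tag{13}$$
where $u_t$ is omitted if $t\ge T$. Also $x_T^+=A_+^T\iota(y)$. If only $\tau$ and $t$ are used, (13) describes the whole trajectory. Setting $y=0$ gives $|u_\tau|=c_t\rho^\tau$, where
$$c_t=\frac{|\sin\pi\delta_t|}{|\sin\pi(\delta_t-\delta_\tau)|},\qquad \frac1{c_t}=|\sin\pi\delta_\tau|\,|\chi_\tau-\chi_t|. \tag{14}$$

Let $t^*$ be the extreme of $[0,\tau-1]$ whose offset lies on the opposite side of $0$ from $\delta_\tau$, modulo one. By Proposition 1, $\|\delta_\tau\|_{\mathbb Z}/\|\delta_{t^*}\|_{\mathbb Z}\gtrsim\ln^{-4}\tau$ and $\tau-t^*\ge\tau^{1/3}$. The input at $t^*$ is $O(\tau^2\rho^{t^*})$. Hence
$$\sqrt{J(S\cup\{t^*\})}\le\rho^\tau(\kappa c_{t^*}+\varepsilon_\tau),\qquad c_{t^*}\le1-\ln^{-5}\tau. \tag{15}$$
The optimal trajectory for the greedy choice $t$ thus has norm $O(\rho^\tau)$. Its state at time $T$ gives $|y|\lesssim\rho^{\tau-T}$.

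(a) Suppose that $t\ge\tau-\ln^3\tau$, and let $h=\lfloor\frac18\log_\rho\tau\rfloor$. If $t\ge\tau+2h$, take $T=\tau+2h$. Then $u_t$ is omitted and $|u_\tau|=\rho^\tau(1+O(\tau^{-1/4}))$.

Otherwise take $T=\tau+4h\le s_2$. The point $z-y$ is within $O(\tau^{-1/2})$ of the line $\mathbb R\lambda_1^{-\tau}$, and $|\sin\pi(t-\tau)\alpha|\ge\tau^{-o(1)}$. Solving (13) gives
$$|u_\tau|=\rho^\tau(1+O(\tau^{-1/3})),\qquad |u_t|\le\rho^\tau\tau^{-1/5}.$$

In both cases, $\Psi\iota(y)$ has norm $O(\rho^{\tau-h})$ up to time $\tau+h$. That part of the trajectory therefore has norm at least $\rho^\tau(\kappa-O(\tau^{-c}))$, contradicting (15).

(b) By (a), $t<\tau-\ln^3\tau$. Take $h=\lfloor\frac12\ln^2\tau\rfloor$ and $T=\tau+2h$. Solving (13) gives $|u_\tau|=\rho^\tau(c_t+\varepsilon_\tau)$ and $|u_t|\le\varepsilon_\tau\rho^\tau$. Truncating at time $\tau+h$, we obtain
$$\sqrt{J(S\cup\{t\})}\ge\rho^\tau(\kappa c_t-\varepsilon_\tau).$$
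Since $\tau$ is a record, $\chi_\tau$ lies outside the range of the earlier $\chi_t$. By (14), $t^*$ uniquely minimizes $c_t$. Proposition 1 gives $c_t\ge\tau^{-2}$ and, for $t\ne t^*$, $c_{t^*}^{-1}-c_t^{-1}\ge\tau^{-4}$. Thus $c_t-c_{t^*}\ge\tau^{-8}$, and (15) forces $t=t^*$. ∎

*Proof of Theorem 2.* Proposition 2 gives
$$J(\{t\})\asymp\rho^{2t}+\rho^{2N}\sin^2\pi\delta_t .$$
Comparison with an extreme of $[0,N/2]$ shows that the first choice $\tau$ satisfies
$$\|\delta_\tau\|_{\mathbb Z}+\rho^{\tau-N}\lesssim N^{-1}\ln^2N. \tag{16}$$
In particular, $\tau\ge N^{1-o(1)}$. By Lemmas 7(a) and 4, the second choice is a record at least $L$ before the first. These two steps lower $U(s_1)$ by at most four.

Lemma 7(b) now applies repeatedly, since part (a) preserves its gap hypothesis. Each step lowers $U(s_1)$ by exactly one, until $s_1<\tau_0$. This takes $U(N)+O(1)$ steps in total. Since $J(S)\gtrsim\rho^{2s_1}$, the target cannot be reached more than $O(1)$ steps earlier.

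At the end, $s_1$ is an extreme of $[0,s_2-1]$, so $s_2=O(1)$ by Proposition 1(b). Then $\|W^{-1}\|$ and $J$ are bounded, and Lemma 2 reaches the target in $O(1)$ further steps. ∎

**Corollary 1.** In the setting of Theorem 2, fix $d\ge2$. Let $S^*$ be optimal for this budget, and let $f(S)=J(\emptyset)-J(S)$. Then
$$\frac{f(S_d)}{f(S^*)}\to1,\qquad\text{while}\qquad\frac{J(S_d)}{J(S^*)}\ge\exp\big(N^{1-o(1)}\big).$$

*Proof.* By (16), $J(S_1)/J(\emptyset)\to0$. The second claim follows from (11) and $J(\{0,1\})=O(1)$. ∎

## VI. An example and comparison with the existing results

### A. An exceptional initial state

The words "almost every" cannot be removed from Theorem 1. Take any $Q,R\succ0$ and
$$A=\begin{bmatrix}-3&0\\0&2\end{bmatrix},\qquad B=\begin{bmatrix}-3\\2\end{bmatrix},\qquad x_0=\begin{bmatrix}0\\1\end{bmatrix}.$$

**Proposition 5.** For this instance, $J(\{0,1\})=O(1)$, but $J(S_d)\gtrsim4^{N-Cd}$. Consequently, $d^g(N)=\Theta(N)$.

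*Proof.* The first claim follows from controllability. Put $\tau=s_1$, $f_1=(-3)^{-\tau}\bar\Psi e_1$ and $f_2=2^{-\tau}\bar\Psi e_2$. Proposition 2 gives $\|y_1f_1+y_2f_2\|\gtrsim\|y\|$ and $f_1+f_2=\bar\Psi v_\tau=O(1)$. Hence $\|f_1\|\asymp\|f_2\|$. Also $\bar b=2^\tau f_2$, so $J(S)\gtrsim4^\tau$.

For $t=\tau-h$, (3) gives
$$(-3)^{-h}\bar a_t=f_1+(-2/3)^hf_2+O(3^{-h}).$$
By (2), for large $h$, the ratio $J(S)/J(S\cup\{t\})$ is a factor independent of $h$ times
$$1+\mu_1(-2/3)^h+\mu_2(4/9)^h+O(3^{-h}),\qquad|\mu_1|\lesssim1,\quad\mu_2\asymp1 .$$
Fix a large constant $h_0$. For one $h\in\{h_0,h_0+1\}$, the second term is nonnegative. Since $4/9>1/3$, this choice beats every $h'\ge h_0+2$. Thus each greedy step lowers $\tau$ by at most $h_0+1$, starting from $\tau=N$. ∎

### B. Comparison with the existing results

The guarantees in [1], [6] have the form $f(S_d)\ge c\,f(S^*)$. They bound the cost by $(1-c)J(\emptyset)+cJ(S^*)$, and generically $J(\emptyset)\asymp r_1^{2N}$. Corollary 1 shows that even the exact value of $f(S_d)/f(S^*)$ can tend to one while the cost ratio diverges.

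Running the standard arguments for more steps does not give Theorem 1 either. Exact submodularity [15] would contract the excess cost by a fixed factor per step, which certifies the target only after order $N$ steps. Natarajan's bound for forward selection [14] contains the logarithm of the ratio of initial to target residual, which is also of order $N$. For almost every instance, Theorem 1 gives $O(1)$ or $(\ln N)^{O(1)}$. Proposition 5 shows that order $N$ is correct in the worst case.

The closest negative results we know are [16] and [17]. In [16], greedy sensor selection is made arbitrarily poor by tuning a three-state example. In [17], greedy selection of input channels produces an uncontrollable schedule for a particular plant. Theorem 1(b) concerns almost every single-input instance with a nonreal unstable pole, and it bounds the length of the failure from both sides.

## VII. Conclusion

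We have determined, for constant positive definite weights and almost every unstable instance, when greedy timing reaches a fixed target cost with a horizon-independent budget. It does so unless a single input must control a nonreal unstable pole. In that case the budget is between logarithmic and polylogarithmic. When the unstable poles are one conjugate pair, it is $(6/\pi^2+o(1))\ln N$, regardless of the weights and the growth rate.

The results are asymptotic, and their constants are not uniform over plants. We have not determined the exact order of growth in Theorem 1(b) when there are more than two unstable poles.
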